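# Non-Stochastic Slate Bandits with Interacting Ads: Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study slate bandit problems in which the displayed ads compete for clicks, a direction left open by Kale, Reyzin and Schapire. In each round the learner shows at most $s$ of $K$ ads. An oblivious adversary chooses the bids, which differ by a factor of at most $\Delta$, and the user. The user is *regular*: showing one more ad never raises the click probability of another ad, and never lowers the expected number of clicks. In ordered slates, a repeated ad can also be clicked only at its top position.

We determine the smallest $\Gamma$ for which a $1/\Gamma$ fraction of the best slate's revenue can be earned with regret sublinear in $T$ and polynomial in $s$ and $K$. If bids are announced before each round, then $\Gamma=2+\ln\Delta$ for unordered slates. For ordered slates, $\Gamma=2+\log_2\Delta$ at powers of two, and $\Gamma$ is linear in between. If bids are hidden, then $\Gamma=1+\Delta$ in both cases. Efficient algorithms attain these factors with $O(\sqrt T)$ regret, also against a pool of policies. For any smaller factor, once $s$ and $K/s$ are large, every learner has linear regret for $(K/s)^{\Omega(s)}$ rounds.

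For the narrower class of random-utility users we prove a barrier in place of a lower bound. Beating $1+\ln\Delta$ with sublinear regret that is quasi-polynomial in $K$ would imply a polynomial lower bound on the Arthur–Merlin communication complexity of inner product.

## 1 Introduction

In the slate problem of Kale, Reyzin and Schapire [11], a learner repeatedly displays $s$ of $K$ ads and observes what each displayed ad earned. Their algorithms have $O(\sqrt T)$ regret for unordered and ordered slates, with or without policies. The model assumes that an ad earns the same amount whatever is displayed beside it. The first question they leave open is how to remove this assumption, since a click on one ad makes a click on a similar ad less likely.

One could answer by choosing a parametric click model. We ask what can be learned if we assume only the direction of the effect. A new ad may take clicks away from the others, in any pattern, provided that it does not take away more than it receives. This is the *regularity* condition of discrete choice theory, here allowing several clicks per user. It covers independent clicks, groups of near-duplicates, the cascade model, the multinomial logit, and all other random-utility models.

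The resulting problem is far from linear. The number of clicks need not be submodular in the slate. The revenue is not even monotone, because a cheap ad can take a click from an expensive one. We show that learning to match the best slate then takes exponentially many rounds. The question becomes which fraction of the best revenue can be learned quickly, and we answer it exactly.

The answer shows two effects that are absent without interactions. First, seeing the bids before choosing the slate improves the factor exponentially, from $1+\Delta$ to about $\ln\Delta$. Second, order changes the factor itself: ordered slates have a binary logarithm where unordered slates have a natural one. With equal bids, all the factors equal 2.

Our algorithm runs multiplicative weights, draws a random reserve price, and fills the positions independently with ads that meet the reserve. For unordered slates it also reweights the ads in inverse proportion to their bids. With this reweighting, the limit on the slate size adds only 1 to the factor.

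**Previous Work.** Our use of multiplicative weights and uniform exploration follows [2, 11]. For monotone submodular rewards, the factor $e/(e-1)$ is attainable [14, 15], and Nikolaou and Terzi [13] recently obtained it efficiently with $O(\sqrt T)$ regret. This covers random-utility users with equal bids, but neither general regular users nor unequal bids. Han, Wang and Chen [10] show that with nonlinear rewards, including the adversarial multinomial logit, exact regret can grow with the number of slates. Cesa-Bianchi and Papini [8] study related models with winner feedback.

With equal bids, our analysis is an instance of the argument of Vetta [17] for valid utility games, extended to no-regret play by Blum et al. [6]. Independent learners for the positions of a slate were proposed by Kohli, Salek and Stoddard [12].

Reserve prices come from offline assortment optimization. Berbeglia and Joret [4] show that they give the factor $1+\ln\Delta$ for a known regular choice model with no limit on the slate size. Aouad et al. [1] give logarithmic approximations, and nearly matching computational hardness, for explicitly given random-utility models. We know of no earlier determination of the optimal factor for regular users under a size limit, for positions, or for hidden bids.

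Our lower bounds conceal a random set inside a truncated counting function, as in Svitkina and Fleischer [16]. Section 5 uses the orthogonality argument from statistical query learning [5]. Bogdanov et al. [7] give a barrier in the same spirit for bounded indistinguishability.

## 2 Statement of the problem and main results

**Notation.** We write $[K]=\{1,\dots,K\}$ and $S+e=S\cup\{e\}$. The indicator vector of $S$ is $\mathbf 1_S$, and $\mathbf{RE}$ denotes relative entropy. We assume $1\le s<K$. The number $\Delta\ge1$ is known to the learner, and $L=\lfloor\log_2\Delta\rfloor$.

**Problem Statement.** A slate is a subset of a ground set $E$ of size $d$.

- **Unordered slate.** Here $E=[K]$, and a slate is a set of at most $s$ ads.
- **Ordered slate.** Here $E=[s]\times[K]$, and a slate is a set of (position, ad) pairs with distinct positions and distinct ads. Position 1 is the top, and positions may be left empty.

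A *user* assigns a click probability $c_e(S)\in[0,1]$ to every $e\in S\subseteq E$. Let $f(S)=\sum_{e\in S}c_e(S)$. The user is *regular* if, whenever $S\subseteq S'$,

- **(R1)** $c_e(S')\le c_e(S)$ for every $e\in S$, and
- **(R2)** $f(S)\le f(S')$.

For ordered slates we also require that only the top copy of an ad can be clicked:

- **(R3)** if $(i,j),(i',j)\in S$ and $i<i'$, then $c_{(i',j)}(S)=0$.

By (R1) and (R2), deleting an element with click probability zero changes no other click probability. The user is defined on all subsets of $E$, although only slates are displayed.

A *single-click* user never clicks more than once. A *random-utility* user draws a random ranking of a random set of acceptable elements, and clicks the first one that is displayed. Such a user satisfies (R1) and (R2).

Before play begins, the adversary fixes for every round $t\le T$ a regular user and bids $b_e(t)\in[1/\Delta,1]$. When the learner shows $S$, the user produces clicks $C_e\in\{0,1\}$ with means $c_e(S)$, correlated in any way. The learner observes and earns $b_e(t)C_e$ for each $e\in S$. We write $R_t(S)$ for the expected total. Bids are *announced* if the learner sees all of them before choosing its slate $S(t)$, and *hidden* otherwise. For $\alpha\ge1$, define

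$$\mathrm{Regret}_T(\alpha)=\frac1\alpha\max_O\sum_{t=1}^TR_t(O)-\mathbb E\sum_{t=1}^TR_t(S(t)),$$

where $O$ ranges over slates.

**Competing with policies.** Given $N\ge2$ policies, the learner sees in round $t$ the slate $O_\rho(t)$ recommended by each policy $\rho$. These are also fixed in advance. The maximum in the regret is then replaced by $\max_\rho\sum_tR_t(O_\rho(t))$.

**Our results.** Define the threshold $\Gamma$ by the following table.

| | Unordered slates | Ordered slates |
|---|---|---|
| *Announced bids* | $2+\ln\Delta$ | $L+1+\Delta/2^L$ |
| *Hidden bids* | $1+\Delta$ | $1+\Delta$ |

The upper right entry is the piecewise linear interpolation of $2+\log_2\Delta$ between powers of two.

**Theorem 2.1.** *In each of the four settings there is a randomized algorithm, running in time $\mathrm{poly}(s,K,N,\log\Delta)$ per round, whose $\mathrm{Regret}_T(\Gamma)$ against regular users is bounded as follows:*

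| | Unordered slates | Ordered slates |
|---|---|---|
| *No policies* | $2\sqrt{sK\ln(K/s)\,T}$ | $2s\sqrt{K\ln(K)\,T}$ |
| *$N$ policies* | $2\sqrt{sK\ln(N)\,T}$ | $2s\sqrt{K\ln(N)\,T}$ |

These additive terms have the same order as the bounds of [11] for the problem without interactions. No learner can improve the factor, whatever its running time.

**Theorem 2.2.** *Fix one of the four settings, $\Delta\ge1$, and $1\le\alpha<\Gamma$. There is $\kappa>0$ such that the following holds whenever $s\ge1/\kappa$, $K\ge s/\kappa$ and $T\le(\kappa K/s)^{\kappa s}$. For every learner there is a sequence of bids and regular single-click users on which $\mathrm{Regret}_T(\alpha)\ge\kappa T$. With announced bids, the bids and the user can be taken to be the same in every round.*

The proof uses at most $K^s$ candidate slates. Taking them as constant policies shows that a regret bound polynomial in $s$, $K$ and $\ln N$ cannot improve the factor either.

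Theorem 2.2 does not apply to random-utility users. For them we show that a substantial improvement would settle a long-standing problem in communication complexity. Let $\mathrm{IP}_n$ be the inner product on $\mathbb F_2^n$, and let $\mathrm{AM}$ denote Arthur–Merlin communication complexity [3], defined in Section 5. To our knowledge, no superlogarithmic lower bound on $\mathrm{AM}$ is known for any explicit function; see [9].

**Theorem 2.3.** *Fix $\Delta>1$, $1\le\alpha<1+\ln\Delta$, $p\ge1$ and $\sigma\in(0,1)$. Suppose that for all $s,K,T$ some learner for unordered slates with announced bids has*
$$\mathrm{Regret}_T(\alpha)\le 2^{O((\log K)^p)}\,T^{1-\sigma}$$
*against all random-utility users. Then $\mathrm{AM}(\mathrm{IP}_n)=\Omega(n^{1/p})$.*

## 3 Algorithms

### 3.1 Main algorithmic ideas

The learner cannot observe how an ad would have done in the best slate. It can observe how the ad does when inserted into its own slate. Regularity bounds the difference in terms of the clicks that the learner is already receiving.

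**Lemma 3.1.** *Let $D,O\subseteq E$, and let $a_e\in[0,A]$ for each $e$. For every regular user,*
$$\sum_{e\in O}a_ec_e(O)\le A\,f(D)+\sum_{e\in O\setminus D}a_ec_e(D+e).$$

*Proof.* For $O'\subseteq O$, applying (R1), (R2) and (R1) in turn gives
$$\sum_{e\in O'}c_e(O)\le f(O')\le f(D\cup O')\le f(D)+\sum_{e\in O'\setminus D}c_e(D+e).$$
Take $O'=\{e\in O:a_e>\tau\}$ and integrate over $\tau\in[0,A]$. ∎

To observe the last term, we fill the positions independently. Call $\boldsymbol\lambda\in\mathbb R_{\ge0}^E$ a *profile* if $\sum_j\lambda_j\le s$ in the unordered case, or if $\sum_j\lambda_{(i,j)}\le1$ for every $i$ in the ordered case.

The procedure $\mathtt{Draw}(\boldsymbol\lambda)$ lets each position independently draw at most one element. In the unordered case, a position draws ad $j$ with probability $\lambda_j/s$. In the ordered case, position $i$ draws $(i,j)$ with probability $\lambda_{(i,j)}$.

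Let $D$ be the set of drawn elements. We display $D$, after deleting all but the top copy of each ad in the ordered case. Put $C_e=0$ for undisplayed elements. By (R3), $\mathbb E[C_e\mid D]=c_e(D)$ for every $e\in D$.

**Lemma 3.2.** *Under $\mathtt{Draw}(\boldsymbol\lambda)$, every $e\in E$ satisfies*
$$\lambda_e\,\mathbb E\big[c_e(D+e)\,\mathbb 1\{e\notin D\}\big]\le\mathbb E[C_e]\le\lambda_e .$$

*Proof.* Let $q_i$ be the probability that position $i$ draws $e$, so that $\sum_iq_i=\lambda_e$. The upper bound is a union bound. Let $D_{-i}$ be the set drawn by the positions other than $i$. Splitting according to the first position that draws $e$ gives
$$\mathbb E[C_e]=\sum_iq_i\,\mathbb E\big[c_e(D_{-i}+e)\,\mathbb 1\{\text{no position before $i$ draws }e\}\big].$$
If $e\notin D$, the indicator equals 1, and $c_e(D_{-i}+e)\ge c_e(D+e)$ by (R1). ∎

### 3.2 From plans to reward estimates

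Applying Lemma 3.1 with $a_e=b_e$ charges the full price $A=1$ for each of the learner's clicks, although the click may have paid only $1/\Delta$. To do better, we cut the bids into layers and use a different slate distribution for each layer.

Fix a round and a profile $\mathbf x$ with positive entries. A *plan* for $\mathbf x$ is a finite list of *modes*. Mode $k$ consists of a profile $\boldsymbol\lambda_k$, numbers $A_k,\nu_k>0$, and weights $a_{k,e}\in[0,A_k]$. We require that for all $e$ and $k$,

$$\sum_ka_{k,e}=b_e,\qquad x_ea_{k,e}+A_k\lambda_{k,e}\le\nu_k\lambda_{k,e}b_e,\qquad\sum_k\nu_k\le\Gamma.\tag{1}$$

The middle condition forces $a_{k,e}=0$ whenever $\lambda_{k,e}=0$. Section 3.3 constructs the plans, and Figure 1 gives the algorithm.

---

**Bandit Algorithm for Interacting Slates**

**Initialization:** Let $\Lambda=\ln N$ with policies. Without policies, let $\Lambda=\ln(K/s)$ for unordered slates and $\Lambda=\ln K$ for ordered slates. Set $\gamma=\sqrt{\Gamma d\Lambda/(2sT)}$ and $\eta=\gamma/(\Gamma d)$.

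**For** $t=1,2,\dots,T$:

1. Obtain a profile $\mathbf y$ from multiplicative weights (Section 3.4).
2. Set $\mathbf x=(1-\gamma)\mathbf y+\gamma\frac sd\mathbf 1$, and form the plan for $\mathbf x$.
3. Choose mode $k$ with probability $\pi_k=\nu_k/\sum_l\nu_l$.
4. Display the slate given by $\mathtt{Draw}(\boldsymbol\lambda_k)$.
5. Set $\hat g_e=a_{k,e}C_e/(\pi_k\lambda_{k,e})$ for displayed $e$, and $\hat g_e=0$ otherwise.
6. Update the weights using $\hat{\mathbf g}$.

---

Figure 1: The algorithm for all four settings

For the analysis only, define $\hat a=(A_k/\pi_k)\sum_eC_e$, where $k$ is the chosen mode. Let $\mathbb E_t$ denote expectation conditioned on the earlier rounds.

**Lemma 3.3.** *In every round $t$:*

*(a) $R_t(O)\le\mathbb E_t[\hat a+\hat{\mathbf g}\cdot\mathbf 1_O]$ for every slate $O$;*

*(b) $\hat a+\hat{\mathbf g}\cdot\mathbf x\le\Gamma\sum_eb_eC_e$;*

*(c) $x_e\hat g_e\le\Gamma$ and $\mathbb E_t[\hat g_e]\le1$ for every $e$.*

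*Proof.* Let $D_k$ be the set drawn in mode $k$. Then $\mathbb E_t[\hat a]=\sum_kA_k\mathbb E_t[f(D_k)]$, and Lemma 3.2 gives
$$\sum_ka_{k,e}\,\mathbb E_t\big[c_e(D_k+e)\mathbb 1\{e\notin D_k\}\big]\le\mathbb E_t[\hat g_e]\le\sum_ka_{k,e}=b_e\le1.$$
For (a), apply Lemma 3.1 to $D_k$ with weights $a_{k,e}$, take expectations, and sum over $k$.

Since $\pi_k\ge\nu_k/\Gamma$, condition (1) shows that each displayed $e$ satisfies
$$\frac{A_kC_e}{\pi_k}+x_e\hat g_e=\frac{A_k\lambda_{k,e}+x_ea_{k,e}}{\pi_k\lambda_{k,e}}\,C_e\le\Gamma b_eC_e .$$
This gives $x_e\hat g_e\le\Gamma$, and summing over $e$ gives (b). ∎

### 3.3 The three plans

**Hidden bids.** Use a single mode, with $\boldsymbol\lambda=\mathbf x$, $a_e=b_e$, $A=1$ and $\nu=1+\Delta$. Condition (1) holds because $b_e+1\le(1+\Delta)b_e$. The slate distribution does not depend on the bids, and $\hat g_e=b_eC_e/x_e$ is observed.

**Ordered slates with announced bids.** Let $\beta_k=2^{k-L}$ for $0\le k\le L$. Mode 0 has
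$$\boldsymbol\lambda_0=\mathbf x,\qquad A_0=\beta_0,\qquad a_{0,e}=\min(b_e,\beta_0),\qquad\nu_0=1+\Delta/2^L.$$
It satisfies the middle condition of (1) because $\beta_0\le(\Delta/2^L)b_e$.

For $1\le k\le L$, mode $k$ has $A_k=\beta_{k-1}$ and $\nu_k=1$, and uses the reserve price $\beta_{k-1}$. If $b_e<\beta_{k-1}$, then $\lambda_{k,e}=a_{k,e}=0$. Otherwise
$$\lambda_{k,e}=x_e,\qquad a_{k,e}=\min(b_e,\beta_k)-\beta_{k-1}.$$
In the latter case $a_{k,e}\le A_k$ and $a_{k,e}+A_k\le b_e$, as required. The weights $a_{k,e}$ telescope to $b_e$, and $\sum_k\nu_k=L+1+\Delta/2^L$.

**Unordered slates with announced bids.** Here a position vacated by a cheap ad can be given to any other ad. Let $\beta_1<\dots<\beta_n$ be the distinct bids of the round, and let $\beta_0=0$. For $1\le k\le n$, put
$$A_k=\beta_k-\beta_{k-1},\qquad Z_k=\frac1s\sum_{j:\,b_j\ge\beta_k}\frac{x_j}{b_j},\qquad\nu_k=A_k\Big(Z_k+\frac1{\beta_k}\Big).$$
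If $b_j<\beta_k$, set $\lambda_{k,j}=a_{k,j}=0$. Otherwise set
$$\lambda_{k,j}=\frac{x_j}{b_jZ_k},\qquad a_{k,j}=A_k .$$
The entries of $\boldsymbol\lambda_k$ sum to $s$, and the weights telescope to $b_j$. For $b_j\ge\beta_k$ we have
$$x_ja_{k,j}=A_kZ_k\lambda_{k,j}b_j\qquad\text{and}\qquad A_k\lambda_{k,j}\le\frac{A_k}{\beta_k}\lambda_{k,j}b_j,$$
which add up to the middle condition of (1). Finally,
$$\sum_kA_kZ_k=\frac1s\sum_jx_j\le1,\qquad\sum_k\frac{A_k}{\beta_k}\le1+\ln\frac{\beta_n}{\beta_1}\le1+\ln\Delta,$$
so $\sum_k\nu_k\le2+\ln\Delta$.

### 3.4 The regret bound, with and without policies

We use the standard guarantee for multiplicative weights, in the form of [11, Theorem 3.1]. Start from the uniform distribution $\mathbf r(1)$ over experts, and update by $r_\rho(t+1)\propto r_\rho(t)e^{\eta G_\rho(t)}$. If $0\le\eta G_\rho(t)\le1$ always, then every distribution $\mathbf u$ satisfies
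$$\sum_t\mathbf u\cdot\mathbf G(t)\le\sum_t\mathbf r(t)\cdot\mathbf G(t)+\eta\sum_t\sum_\rho r_\rho(t)G_\rho(t)^2+\frac{\mathbf{RE}(\mathbf u\,\|\,\mathbf r(1))}{\eta}.\tag{2}$$

Assume for now that $\gamma<1$. Since $x_e\ge\gamma s/d$, Lemma 3.3(c) gives $\eta s\hat g_e\le1$. So (2) applies in each of the three cases below. Let $O(t)$ be the slate of the best comparator in round $t$.

- **With policies.** The experts are the policies, $\mathbf y=\sum_\rho r_\rho\mathbf 1_{O_\rho(t)}$, and $G_\rho=\hat{\mathbf g}\cdot\mathbf 1_{O_\rho(t)}$. By Cauchy–Schwarz, $\sum_\rho r_\rho G_\rho^2\le s\sum_ey_e\hat g_e^2$. Take $\mathbf u$ concentrated on the best policy.
- **Unordered, no policies.** The experts are the ads, $\mathbf y=s\mathbf r$, and $G_j=s\hat g_j$. Take $\mathbf u$ uniform on a set of $s$ ads containing the best slate.
- **Ordered, no policies.** Position $i$ has its own weights $(y_{(i,j)})_j$ over the ads, with gains $s\hat g_{(i,j)}$. Apply (2) with the best slate's ad for that position, or any ad if it leaves the position empty. Then average over positions.

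In all three cases we obtain
$$\sum_t\hat{\mathbf g}(t)\cdot\mathbf 1_{O(t)}\le\sum_t\hat{\mathbf g}(t)\cdot\mathbf y(t)+\eta s\sum_t\sum_ey_e(t)\hat g_e(t)^2+\frac\Lambda\eta .\tag{3}$$

We have $y_e\le x_e/(1-\gamma)$. Hence Lemma 3.3(c) bounds $\mathbb E_t\sum_ey_e\hat g_e^2$ by $\Gamma d/(1-\gamma)$.

Let $\mathrm{OPT}=\sum_tR_t(O(t))$, and let $\mathrm{ALG}$ be the learner's expected revenue. Add $\sum_t\hat a(t)$ to both sides of (3), take expectations, and use Lemma 3.3(a) and (b):
$$\mathrm{OPT}\le\frac{\Gamma\cdot\mathrm{ALG}+\gamma sT}{1-\gamma}+\frac{\Gamma d\Lambda}{\gamma}.$$
Multiplying by $1-\gamma$ and using $\mathrm{OPT}\le sT$ gives
$$\mathrm{Regret}_T(\Gamma)\le\frac{2\gamma sT}{\Gamma}+\frac{d\Lambda}{\gamma}=\sqrt{\frac{8sd\Lambda T}{\Gamma}}\le2\sqrt{sd\Lambda T},$$
since $\Gamma\ge2$. If $\gamma\ge1$, this bound exceeds $sT/\Gamma$ and holds for any learner. Substituting $d=K$ or $d=sK$ proves Theorem 2.1.

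## 4 Lower bounds

### 4.1 Hiding a good slate

Given $\alpha<\Gamma$, we choose a large integer $B$, then a small $\delta>0$, and then a small $\kappa>0$. All three depend only on $\alpha$ and $\Delta$. Put
$$\mu=\delta^{L+2},\qquad h=\lfloor\mu s\rfloor,\qquad m=\lceil\delta^{L+1}s\rceil,$$
and require $\kappa\le\mu/(4e)$. Then $h\le\delta m$ and $m\le2\delta s$.

Form $s$ disjoint *blocks* of $Q=\lfloor K/s\rfloor$ ads each. Leftover ads are never clicked and are ignored below. The hidden set $O$ contains one uniformly random ad from each block, chosen independently.

For each setting we construct a *planted* instance, depending on $O$, and a *base* instance, obtained by putting $O=\emptyset$ in the definition of the users. They have the same bids and the following properties.

1. They have the same click probabilities on every slate containing at most $h$ ads of $O$.
2. In the base instance, every slate has expected revenue at most $V_0$ per round.
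3. In the planted instance, a slate formed from $O$ has expected revenue at least $V_1$ per round.
4. The numbers $V_0,V_1$ depend only on $\Delta,B,\delta$, and $V_1/V_0\to\Gamma$ as $\delta\to0$ and then $B\to\infty$.

These properties imply Theorem 2.2. Any $h+1$ given ads all lie in $O$ with probability at most $Q^{-(h+1)}$. So a fixed slate contains more than $h$ ads of $O$ with probability at most
$$\binom s{h+1}Q^{-(h+1)}\le\Big(\frac e{\mu Q}\Big)^{h+1}\le\Big(\frac s{2\kappa K}\Big)^{\mu s}\le\frac{2^{-\mu s}}T .$$
Here we used $h+1\ge\mu s$, $Q\ge K/(2s)$, and the assumptions on $K$ and $T$.

Couple the learner's runs on the two instances so that they agree until it shows such a slate. The base run is independent of $O$, so this happens with probability at most $2^{-\mu s}$. The users are single-click, so a round earns at most 1. Averaged over $O$, the regret on the planted instance is therefore at least
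$$T\big(V_1/\alpha-V_0-2^{-\mu s}\big).$$
Choose $B$ and $\delta$ so that $V_1/\alpha>V_0$. Since $s\ge1/\kappa$, the regret is at least $\kappa T$ for small enough $\kappa$. Some realization of the instance attains this average.

### 4.2 Building regular users

In intermediate steps we allow click values above 1. Properties (R1) and (R2) are preserved by nonnegative linear combinations. They are also preserved by *capping at $v>0$*, which multiplies $c_e(S)$ by $v/\max(v,f(S))$ and so replaces $f$ by $\min(v,f)$. We need two further constructions.

**Quota.** Let $F$ be an ordered list of ads and let $Y\subseteq F\cap O$. The user $\mathtt{Quota}(F,Y)$ scans $S\cap F$ in order. She selects each ad unless she has already selected $m$ ads, or the ad is in $Y$ and she has already selected $h$ ads of $Y$. Selected ads get click value $1/m$, and the others get 0.

An ad $j$ is selected exactly when the set $S'$ of earlier ads in $S\cap F$ satisfies
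$$|S'\setminus Y|+\min(h,|S'\cap Y|)<m,$$
and, if $j\in Y$, also $|S'\cap Y|<h$. Enlarging $S$ can only violate these conditions, so (R1) holds. The total is $\frac1m\min\{m,\,|(S\cap F)\setminus Y|+\min(h,|S\cap Y|)\}$, so (R2) holds.

**Drain.** Let $c'$ satisfy (R1) and (R2), and let $\bar c$ be $c'$ capped at $v$. For a set $F$ of ads and an integer $n\ge1$, put
$$u(S)=\min\big\{n,\ |(S\cap F)\setminus O|+\min(h,|S\cap F\cap O|)\big\}.$$
The user $\mathtt{Drain}(F,v,n;c')$ is defined by
$$c_j(S)=\frac vn\,\mathbb 1\{j\in F\}+\Big(1-\frac{u(S)}n\Big)\bar c_j(S).$$
Property (R1) holds because $u$ is nondecreasing. Adding an ad outside $F$ leaves $u$ unchanged, so the total does not fall. Adding an ad of $F$ contributes $v/n$ through the first term. It raises $u$ by at most 1, which removes at most $v/n$ from the total of the second term. So (R2) holds.

In both constructions the cap $h$ has no effect when $|S\cap O|\le h$. This gives property 1 for all the instances below.

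Each final user has total at most 1 on slates. Capping at 1 therefore gives a single-click user without changing any slate.

For ordered slates we assign each ad $j$ a *depth* $P(j)\le s$. Given a set $S$ of pairs, let $U(S)$ be the set of ads $j$ that appear in some position $i\le P(j)$. The top copy of each $j\in U(S)$ gets click probability $c_j(U(S))$, and all other pairs get 0. This preserves (R1) and (R2), and enforces (R3). Bids do not depend on the position. The ordered slate formed from $O$ puts the ad from block $i$ in position $i$.

### 4.3 Unordered slates with announced bids

Let each of $G_2,\dots,G_B$ be a union of $m$ blocks, and let $G_1$ consist of the other blocks. For small $\delta$, at least $m$ blocks go to $G_1$. Ads in $G_k$ bid $\beta_k=\Delta^{(k-B)/(B-1)}$.

Put $V_0=1/(2\Delta)$, $v_k=V_0/\beta_k$ and $v_{B+1}=0$, so that $v_1=1/2$. Fix an order of the ads by increasing group index. Let $F_k=G_1\cup\dots\cup G_k$ in that order, with $F_0=\emptyset$. Define
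$$c'=\sum_{k=1}^B(v_k-v_{k+1})\,\mathtt{Quota}(F_k,\ O\cap F_{k-1}),\qquad c=\mathtt{Drain}(G_1,v_1,s;c').$$
The total of $c'$ is at most $v_1$. So the cap in $\mathtt{Drain}$ is inactive, and $c$ has total at most 1 on slates.

In the base instance, $c'$ gives clicks only to the first $m$ displayed ads. If such an ad is in $G_k$, it gets $v_k/m$ and earns $V_0/m$. Hence $c'$ earns at most $V_0$. With $z=|S\cap G_1|/s$, the user $c$ earns at most $zV_0+(1-z)V_0=V_0$.

On the slate $O$ in the planted instance, the $k$-th quota user selects at least $m-h$ ads of $G_k$. Also $u(O)\le h$ and $|O\cap G_1|\ge(1-2B\delta)s$. So the revenue is at least
$$\begin{aligned}V_1&=(1-2B\delta)V_0+(1-\delta)^2\sum_k\beta_k(v_k-v_{k+1})\\&=V_0\Big[1-2B\delta+(1-\delta)^2\Big(1+(B-1)\big(1-\Delta^{-1/(B-1)}\big)\Big)\Big].\end{aligned}$$
The bracket tends to $2+\ln\Delta$.

### 4.4 Ordered slates with announced bids

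For $0\le k\le L+1$ let $P_k=\lceil\delta^{L+1-k}s\rceil$, and let $P_{-1}=0$. Let $G_k$ be the union of blocks $P_{k-1}+1,\dots,P_k$, and give its ads depth $P_k$. Every slate $S$ then has $|U(S)\cap G_k|\le P_k$, while $|O\cap G_k|\ge(1-2\delta)P_k$.

Ads in $G_k$ bid $\beta_k=2^k/\Delta$ for $k\le L$, and ads in $G_{L+1}$ bid $\beta_{L+1}=1$. Put $V_0=1/(2\Delta)$ and $v_k=V_0/\beta_k$. Then $v_k=2^{-k-1}$ for $k\le L$, and $v_{L+1}\le v_L<2v_{L+1}$. Define
$$c^{(L+2)}=(v_L-v_{L+1})\,\mathtt{Quota}(G_{L+1},\emptyset),$$
$$c^{(k)}=\mathtt{Drain}(G_k,v_k,P_k;c^{(k+1)})\qquad(k=L+1,\dots,0).$$
The user is $c^{(0)}$.

On slates, $c^{(L+2)}$ has total at most $v_L-v_{L+1}\le v_{L+1}$, and $c^{(L+1)}$ has total at most $v_L$. By downward induction, $c^{(k)}$ has total at most $2v_k$ for $k\le L$. So all caps are inactive on slates, and the final total is at most 1.

Let $R^{(k)}$ denote revenue under $c^{(k)}$. In the base instance, $R^{(L+2)}\le v_{L+1}=V_0$. With $z=|U(S)\cap G_k|/P_k$ we have
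$$R^{(k)}(S)=zV_0+(1-z)R^{(k+1)}(S).$$
By induction, every slate earns at most $V_0$.

In the planted instance, $|O\cap G_{L+1}|\ge m$ for small $\delta$. Hence $R^{(L+2)}(O)=v_L-v_{L+1}=V_0(\Delta/2^L-1)$. Since $u(O)\le h\le\delta P_k$ at every level,
$$R^{(k)}(O)\ge(1-2\delta)V_0+(1-\delta)R^{(k+1)}(O).$$
We may therefore take $V_1=(1-2\delta)^{L+2}(L+1+\Delta/2^L)V_0$.

### 4.5 Hidden bids

Partition the blocks into groups $G_1,\dots,G_B$ of at least $m$ blocks each, and let $F$ be their union. For ordered slates, all depths equal $s$.

In each round, draw a type $k\in[B]$ independently and uniformly. Ads in $G_k$ bid 1, and all others bid $1/\Delta$. Let $F^k$ list $F$ with $G_k$ last. The user is
$$\mathtt{Drain}\Big(F,\tfrac12,s;\ \tfrac12\,\mathtt{Quota}(F^k,\ O\setminus G_k)\Big).$$
Her total on slates is at most 1. We may reveal the type after each round, and we use the same types in both coupled runs.

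Consider the base instance and a slate with $n$ ads, of which $n_k$ are in $G_k$. The total click probability is at most $\frac n{2s}+(1-\frac ns)\frac12=\frac12$.

The quota user of type $k$ selects $n_k$ ads of $G_k$ if $n\le m$, and $\max\{0,\,n_k-(n-m)\}$ otherwise. In both cases these numbers sum over $k$ to at most $m$. Averaged over types, the probability of a click that pays the high bid is therefore at most
$$\frac n{2sB}+\Big(1-\frac ns\Big)\frac1{2B}=\frac1{2B}.$$
So we may take $V_0=\frac1{2\Delta}+\frac1{2B}$.

On the slate $O$ in the planted instance, the first term of $\mathtt{Drain}$ earns at least $1/(2\Delta)$. The quota user selects at least $m-h$ ads of $G_k$, and $u(O)\le h$. So we may take $V_1=\frac1{2\Delta}+\frac12(1-\delta)^2$. Then $V_1/V_0\to1+\Delta$, which completes the proof of Theorem 2.2.

## 5 Random-utility users

We use the standard description of Arthur–Merlin protocols by rectangles [9]. The quantity $\mathrm{AM}(\mathrm{IP}_n)$ is the least $C$ for which there is a random set with two properties. It is always a union of at most $2^C$ rectangles $X\times Y\subseteq\mathbb F_2^n\times\mathbb F_2^n$. On every input, its indicator equals $\mathrm{IP}_n$ with probability at least $2/3$.

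To prove Theorem 2.3, we turn such a protocol into a hard slate problem. Let $C=\max\{1,\mathrm{AM}(\mathrm{IP}_{n+1})\}$. Constants below may depend on the parameters of the theorem, but not on $n$.

**The bids.** Identify $\mathbb F_2^r$ with $\{1,\dots,2^r\}$, and let $\phi(z)=\min\{1,2^r/(\Delta z)\}$. For uniform $z$ and every $\beta>0$,
$$\beta\Pr[\phi(z)\ge\beta]\le1/\Delta.\tag{4}$$
As $r\to\infty$, the mean of $\phi$ tends to $\int_0^1\min\{1,1/(\Delta\tau)\}\,d\tau=(1+\ln\Delta)/\Delta$. Since $\alpha<1+\ln\Delta$, we can fix $r$ and $\delta>0$ with
$$(\mathbb E\phi-\delta)/\alpha\ge1/\Delta+2\delta.\tag{5}$$

**The ads.** For $u\in\mathbb F_2^n$ and $w=(w_1,\dots,w_r)\in(\mathbb F_2^n)^r$, let $H(u,w)=(\langle u,w_l\rangle)_{l\le r}$. The condition $\langle u,w_l\rangle=z_l$ says that $(u,1)$ and $(w_l,1+z_l)$ have inner product 1.

A majority or an intersection of constantly many unions of $2^C$ rectangles is a union of $2^{O(C)}$ rectangles. So for each $z$ there is a random union $U_z$ of $2^{O(C)}$ rectangles that decides whether $H(u,w)=z$, with error at most $\delta2^{-r}$ on every input.

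By averaging, fix the sets $U_z$ so that the following holds with probability at least $1-\delta$, for uniform nonzero $u$ and uniform $w$: the pair $(u,w)$ lies in $U_z$ for $z=H(u,w)$ and for no other $z$.

Create one ad, with bid $\phi(z)$, for each rectangle $X\times Y$ of each $U_z$. Add one ad that is never clicked, and let $s=K-1$. Then $K\le2^{O(C)}$.

**The users.** A visitor of type $(w,z)$ accepts an ad if its rectangle has $w\in Y$ and its bid is at most $\phi(z)$. She clicks the cheapest acceptable displayed ad, with ties broken in a fixed order. Every distribution over types defines a random-utility user.

Under the distribution $\mathcal P_0$, the variables $w$ and $z$ are uniform and independent. Given a slate and $w$, let $\beta$ be the lowest bid among displayed ads with $w\in Y$, if there is one. The visitor pays $\beta$ if $\phi(z)\ge\beta$, and nothing otherwise. By (4), every slate earns at most $1/\Delta$.

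Under $\mathcal P_u$, for $u\ne0$, the variable $w$ is uniform and $z=H(u,w)$, which is also uniform. Consider the slate of all ads whose rectangle has $u\in X$. It earns $\phi(z)$ whenever the fixed sets are correct on $(u,w)$. Averaged over $u$, it earns at least $\mathbb E\phi-\delta$.

**Indistinguishability.** The density $\psi_u$ of $\mathcal P_u$ with respect to $\mathcal P_0$ satisfies
$$\psi_u(w,z)-1=\sum_{0\ne\xi\in\mathbb F_2^r}(-1)^{\langle\xi,\,z+H(u,w)\rangle}.$$
Distinct pairs $(\xi,u)$ with $\xi\ne0$ give distinct characters. So the functions $\psi_u-1$ are orthogonal under $\mathcal P_0$, with squared norm below $2^r$. By Bessel's inequality, every event $J$ satisfies
$$\sum_{u\ne0}\big(\mathcal P_u(J)-\mathcal P_0(J)\big)^2\le2^r.$$

The feedback from a slate takes at most $K+1$ values. Averaged over $u$, its distributions under $\mathcal P_u$ and $\mathcal P_0$ are therefore within total variation distance
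$$\tau=(K+1)\sqrt{2^r/(2^n-1)}.$$

Couple the two runs round by round, and bound the chance of a first disagreement along the run under $\mathcal P_0$. Averaged over $u$, the runs differ with probability at most $T\tau$.

Take $T=\lfloor\delta/\tau\rfloor$. The learner's average revenue is at most $T(1/\Delta+\delta)$. By (5), $\mathrm{Regret}_T(\alpha)\ge\delta T$ for some $u$. The assumed regret bound then forces $T\le2^{O((\log K)^p)}$, which also holds trivially if $T=0$. Since $T+1>\delta/\tau$, we get $n=O((\log K)^p)=O(C^p)$. This proves Theorem 2.3.

## 6 Conclusions and Future Work

We determined the fraction of optimal revenue that can be learned quickly from regular users, for unordered and ordered slates and for announced and hidden bids. A single efficient algorithm attains it with $O(\sqrt T)$ regret, with or without policies.

Two questions remain. The first is to find the threshold for random-utility users. For unordered slates with announced bids, our algorithm gives $2+\ln\Delta$, and Theorem 2.3 is only a barrier below $1+\ln\Delta$. We have no unconditional lower bound for this class. The second is to find the optimal additive regret at the threshold. We do not claim that the bounds in Theorem 2.1 are tight.
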